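# The Price of Pointwise Optimality of Pattern Recognition Procedures

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Procedures derived from strongly pointwise consistent density estimates settle, with probability one, on an optimal decision at almost every point. We ask what this property costs. A procedure that has it for every distribution is required to have, for every distribution, an expected risk at sample size $n$ that exceeds by at most $\delta_n$ the largest expected risk of a given procedure at the sizes $n-m_n,\dots,n$. For regular sequences with $\delta_n\to0$ and $m_n\delta_n$ bounded away from zero, this is possible for every given procedure if and only if $\sum m_n^{-2}\exp(-cm_n\delta_n)<\infty$ for all $c>0$. When $m_n$ is proportional to $n$, the exact condition is $\sum n^{-2}\log(1/\delta_n)<\infty$.**

## I. Introduction

The risk of procedures that use density estimates was studied by Van Ryzin [2] and Glick [3]. Greblicki [1] proved that the decisions themselves converge: if the estimates are strongly consistent at a point, then almost surely the decision at that point is eventually optimal. He deduced the convergence of the risk from this fact. Results of Devroye [4] and of Greblicki, Krzyżak, and Pawlak [5] give procedures whose decisions converge almost everywhere for every distribution. Olshen [6] showed by a tree-structured example that convergence of the risk is a weaker property.

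This paper asks how far the pointwise result of [1] can be extended to other procedures without harming their risk. Since no procedure has a distribution-free rate of convergence [7], the harm must be measured against a competitor. We measure it by a surplus of $m_n$ observations, in the spirit of the deficiency of Hodges and Lehmann [8], and a surplus $\delta_n$ of risk, uniform over distributions. Bousquet *et al.* [9] treated a question of the same form for another property, monotonicity of the expected risk. We know of no earlier lower bound for pointwise convergence.

For sequences satisfying the regularity conditions of Section II, we obtain the following.

- Some price $\delta_n\to0$ is attainable if and only if $m_n/\log n\to\infty$.
- For $m_n=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$, a price is attainable if and only if it is of larger order than $n^{-\alpha}\log n$.
- For $1/2<\alpha<1$, the price falls to $\exp(-n^\beta)$ for every $0<\beta<2\alpha-1$.

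The first two lower bounds hold against a competitor whose risk converges to the minimal risk for every distribution. They apply to every procedure derived from density estimates that are strongly consistent almost everywhere for the uniform density.

## II. Learning Procedures and Their Comparison

The pair $(\theta,X)$ takes values in $\{1,\dots,M\}\times R^k$, where $M\ge2$. Its distribution is $P$, and $P_X$ is that of $X$. A decision function $\psi$ has risk $R(\psi)=P\{\psi(X)\ne\theta\}$, and $R_0$ is the minimal risk. As in [1], $A_x$ is the set of classes maximizing $P\{\theta=i\mid X=x\}$. A procedure is a sequence $\{\psi_n\}$ of decision functions, where $\psi_n(x)$ is a measurable function of $x$ and of the first $n$ terms of an independent learning sequence $(\theta_1,X_1),(\theta_2,X_2),\dots$ drawn from $P$.

We call $\{\varphi_n\}$ *pointwise optimal for $P$* if, for $P_X$-almost every $x$,

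$$\Pr\{\varphi_n(x)\in A_x\text{ for all large }n\}=1 .$$

This is the conclusion of the strong version of [1, Theorem 1].

Procedures that are pointwise optimal for every $P$ exist. By [5], the moving window estimate of the regression of a bounded variable converges almost surely at $P_X$-almost every point, for every distribution, if the window width satisfies $h_n\to0$ and $nh_n^k/\log n\to\infty$. It suffices to apply this to the class indicators and choose the class with the largest estimate.

Throughout, the integers $m_n$ and the positive numbers $\delta_n$ are *regular*. This means that, for some constant $C$ and all large $n$,

$$m_n\uparrow\infty,\qquad m_n\le n/4,\qquad m_{2n}\le Cm_n,\qquad \delta_n\downarrow0, \tag{1}$$

where monotonicity need not be strict. Series start from an index beyond which (1) holds and $m_n\geq 1$. Logarithms are natural unless a base is shown.

We compare $\{\varphi_n\}$ with a competitor $\{\psi_n\}$ through the inequality

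$$ER(\varphi_n)\le\max_{n-m_n\le j\le n}ER(\psi_j)+\delta_n . \tag{2}$$

If the expected risk of the competitor is nonincreasing, the right side is $ER(\psi_{n-m_n})+\delta_n$.

The pair $(m_n,\delta_n)$ is *attainable* if, for every $\{\psi_n\}$, there are a procedure $\{\varphi_n\}$ and an $n_0$ such that, for every $P$, $\{\varphi_n\}$ is pointwise optimal and (2) holds for $n\ge n_0$.

Finally, for $0<\gamma<1$, let $P_\gamma$ be the following distribution. The vector $X$ is uniform on $[0,1)^k$ and independent of $\theta$, and the classes 1 and 2 have probabilities $\pi_+=(1+\gamma)/2$ and $\pi_-=(1-\gamma)/2$. Under $P_\gamma$ the only optimal decision is 1.

## III. A Lower Bound on the Price

*Theorem 1:* Suppose that, for some $c>0$,

$$\sum_n m_n^{-2}\exp(-cm_n\delta_n)=\infty . \tag{3}$$

Then there are a $\gamma\in(0,1/4]$ and a procedure $\{\psi_n\}$ with the following properties.

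1. $ER(\psi_n)\to R_0$ for every distribution.
2. If $\{\varphi_n\}$ is pointwise optimal for $P_\gamma$, then for infinitely many $n$ there is a distribution for which (2) fails. It has two classes, whose densities are step functions on the unit cube.

*Corollary 1:* Under (3), the second assertion applies to every procedure derived, as in [1], from a density estimate that is strongly consistent almost everywhere for the uniform density on the unit cube.

Indeed, such a procedure is pointwise optimal for $P_\gamma$ by [1, Theorem 1].

*Remark 1:* The proof hides the class of each observation in remote binary digits of $X$. Only rare groups of about $n/m_n$ observations can be decoded, and each such group reveals one noisy parity of its classes. A new point that completes a group can therefore be classified better, while the learning sequence itself contains little evidence that anything is hidden. Splitting a bit among the members of each group is a classical device of secret sharing [10].

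We need two lemmas. The first is a weighted form of the second moment argument of Kochen and Stone [11].

*Lemma 1:* Let $Y_i\ge0$ be independent, with $EY_i\le1$, $EY_i^2\le v_i$, and $\sum1/v_i=\infty$. If arbitrary events $F_i$ satisfy $E[Y_i1_{F_i}]\ge\eta$ for all large $i$, then $\Pr\{F_i\text{ infinitely often}\}\ge\eta$.

*Proof:* Fix a large $r$, and let $F=\bigcup_{i\ge r}F_i$. Put $\sigma=\sum_{i=r}^s1/v_i$ and $Y=\sigma^{-1}\sum_{i=r}^sY_i/v_i$. Then $EY\le1$ and $\operatorname{var}Y\le1/\sigma$, so

$$\eta\le E[Y1_F]\le\Pr(F)+\sigma^{-1/2}.$$

Let $s\to\infty$, and then $r\to\infty$. ■

Let $\mathcal E$ be a family of $w$-element subsets of $\{1,\dots,T\}$, called *edges*. Let the *tags* $t_0,\dots,t_n$ be independent and uniform on $\{1,\dots,T\}$. A $w$-element set $I\subset\{0,\dots,n\}$ is *active* if $\{t_j:j\in I\}$ is an edge.

The *pattern* is the family of active sets if all the tags are distinct, and a special symbol otherwise. The *ideal pattern* with parameter $q$ is the random family that contains each $w$-element subset of $\{0,\dots,n\}$ independently with probability $q$.

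*Lemma 2:* Given $n$, $w$, and $q$, one can choose a power of two $T$ and a family $\mathcal E$ so that the law of the pattern is arbitrarily close to that of the ideal pattern.

*Proof:* Put each $w$-element set into $\mathcal E$ independently with probability $q$. Let $p(\mathcal A)$ be the probability, given $\mathcal E$, that the pattern equals $\mathcal A$. As $T\to\infty$, $Ep(\mathcal A)$ tends to the ideal probability of $\mathcal A$.

Two independent tuples of tags are disjoint except with probability at most $(n+1)^2/T$, and disjoint tuples inspect independent parts of $\mathcal E$. Hence $\operatorname{var}p(\mathcal A)\le(n+1)^2/T$. The number of patterns does not depend on $T$, so Chebyshev's inequality completes the proof. ■

*Proof of Theorem 1:* Put $\kappa=e^{-5}/4$ and $\gamma=\min\{1/4,\ \kappa c/(32C)\}$. Write $y=1$ for class 1 and $y=-1$ for any other class. The proof has five parts.

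*A. Stages:* Take $n_1$ large, and let $n_{i+1}$ be the least $n$ with $n-m_n>n_i$. The *windows* $[n_i-m_{n_i},n_i]$ are disjoint. Moreover, $n_{i+1}\le2n_i$ and $n_{i+1}-n_i\le2m_{n_{i+1}}$.

For $n_i<n\le n_{i+1}$, we have $\delta_n\ge\delta_{n_{i+1}}$ and $m_n\ge m_{n_{i+1}}/C$. Hence (3) gives

$$\sum_i m_{n_i}^{-1}\exp(-cm_{n_i}\delta_{n_i}/C)=\infty. \tag{4}$$

At stage $i$, write $n,m,\delta$ for $n_i,m_{n_i},\delta_{n_i}$, and set

$$N=n-2m,\qquad w=\lfloor n/m\rfloor,\qquad a=a_i=\frac{4\delta}{\kappa\gamma}+\frac1m,\qquad q=a\Big/\binom n{w-1}.$$

Since $a_i\to0$, we may assume that $m\ge8$ and $a\le1/16$ at all stages. Then

$$q\binom nw\le\frac{an}w\le2am,\qquad e^{-5}a\le q\binom N{w-1}\le a. \tag{5}$$

For the lower estimate in (5), note that

$$\binom N{w-1}\Big/\binom n{w-1}=\prod_{j=0}^{w-2}\Big(1-\frac{2m}{n-j}\Big).$$

Here $2m/(n-j)\le16m/(7n)\le4/7$, and $1-z\ge e^{-2z}$ on $[0,4/7]$.

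Each stage has its own $T$ and $\mathcal E$, chosen by Lemma 2. Inequalities (7), (10), and (11) below concern expectations of functions of the pattern, and these functions do not depend on $T$. We shall verify the inequalities, with room to spare, for the ideal pattern. We choose $T$ and $\mathcal E$ so that they hold for the actual pattern, and so that the tags are distinct except with probability at most $\kappa\gamma a/4$.

*B. The competitor:* Let $H_j$ be the histogram majority rule based on $j$ observations and cubes of side $2^{-r(j)}$, where $r(j)=\lfloor(\log_2j)/(2k)\rfloor$. Cubic partitioning estimates of bounded regressions are universally consistent in the mean when the side $h_j$ satisfies $h_j\to0$ and $jh_j^k\to\infty$ [12, Theorem 4.2]. Hence $ER(H_j)\to R_0$ for every distribution.

To stage $i$ assign a finite block of binary digits of the fractional part of the first coordinate of $x$. The blocks are disjoint, and the block of stage $i$ lies beyond position $r(n_i)$. It is read as a tag $t\in\{1,\dots,T\}$, followed by signs $s(e)=\pm1$, one for each $w$-element subset $e$ of $\{1,\dots,T\}$ that contains $t$.

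Let $t_j$ and $s_j(e)$ be the values read from $X_j$. The index 0 refers to the point being classified. For an active set $I$ with edge $e$, define

$$\zeta_I=\prod_{j\in I}s_j(e)\prod_{j\in I\setminus\{0\}}y_j .$$

Call a point $x$ *decodable* if there is exactly one $(w-1)$-element subset of $\{1,\dots,N\}$ whose tags, together with the tag of $x$, form an edge. The corresponding sign $\zeta_I$ is the *vote* of $x$. Say that the *check is passed* if at most $m\sqrt a$ of the points $X_{N+1},\dots,X_{N+m}$ are decodable.

For $j$ in the window of stage $i$, put $\psi_j(x)=2$ if the check is passed and $x$ is decodable with vote $-1$. In all other cases, and for $j$ outside the windows, put $\psi_j(x)=H_j(x)$. Since $N+m=n-m\le j$, this defines a procedure.

Let $P$ be arbitrary. Condition on the first $N$ observations, and let $p$ be the $P_X$-measure of the decodable set. If $p\ge2\sqrt a$, then by Chebyshev's inequality the check is passed with probability at most $4/(mp)$. Therefore

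$$ER(\psi_j)\le ER(H_j)+\max\{2\sqrt a,\,4/m\}.$$

This proves the first assertion.

*C. Distributions on which the competitor gains:* Fix a stage. A *key* $K$ consists of signs $K(e,t)$, for $t\in e\in\mathcal E$. Define $P^K$ in the same way as $P_\gamma$, except that an observation with tag $t$ and class sign $y$ has

$$s(e)=yK(e,t)\qquad\text{for all edges }e\ni t .$$

The class densities of $P^K$ are step functions. The tag remains uniform and independent of the class, and the constant decision 1 has risk $\pi_-$.

Draw the key at random, independently for different edges, with

$$\Pr\{K(e,t)=z_t\text{ for all }t\in e\}=2^{-w}\Big(1+2\gamma\prod_{t\in e}z_t\Big). \tag{6}$$

The product $\xi_e=\prod_{t\in e}K(e,t)$ has mean $2\gamma$. The signs belonging to any proper subset of $e$ are independent and uniform. Let $Q$ be the law of $(\theta_j,X_j)_{j=0}^n$ obtained by drawing $K$ and then sampling independently from $P^K$.

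In the ideal pattern, the points $X_0,X_{N+1},\dots,X_{N+m}$ are decodable independently. By (5), each is decodable with a probability between $e^{-5}a(1-a)$ and $a$. The check therefore fails with probability at most $\sqrt a$. Since $(1-a)(1-\sqrt a)>1/2$, we obtain

$$\Pr\{\text{tags distinct},\ X_0\text{ decodable},\ \text{check passed}\}>2\kappa a. \tag{7}$$

Let $\chi$ be the rule obtained from $\psi_j$ by replacing $H_j$ with the constant 1. It is the same for all $j$ in the window. Under $Q$, the vote of a decodable $X_0$ equals $y_0\xi_e$. Decodability and the check depend only on the tags, and

$$\pi_-\frac{1+2\gamma}2-\pi_+\frac{1-2\gamma}2=\frac\gamma2 .$$

Thus, by (7), the average over $K$ of $ER(\chi)$ is at most $\pi_--\kappa\gamma a$.

Now let $j\le n$. Under each $P^K$, the cell of $H_j$ containing an observation is uniform among at most $\sqrt j$ cells and is independent of the class. Since $\min_{u>0}Ee^{-uy}=\sqrt{1-\gamma^2}\le1-\gamma^2/2$, Chernoff's bound gives

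$$\Pr\{H_j(X_0)\ne1\}\le\exp(-\gamma^2\sqrt j/2).$$

As $a\ge1/n$, at all late stages this is at most $\kappa\gamma a/4$ throughout the window. Consequently $\max_jER(\psi_j)\le ER(\chi)+\kappa\gamma a/4$ for each $K$.

Suppose that, at all late stages, $\{\varphi_n\}$ satisfies (2) at $n=n_i$ for every $P^K$. Let $F_i=\{\varphi_{n_i}(X_0)\ne1\}$. The loss of the constant decision 1 minus the loss of $\varphi_n$ is at most $-y_01_{F_i}$. Averaging (2) over $K$ and using $\delta\le\kappa\gamma a/4$, we get

$$E_Q[-y_01_{F_i}]\ge\kappa\gamma a/2. \tag{8}$$

We shall show that $\{\varphi_n\}$ is then not pointwise optimal for $P_\gamma$.

*D. Change of measure:* From now on, $E$ and $\Pr$ refer to independent pairs $(\theta_j,X_j)$, $j\ge0$, drawn from $P_\gamma$. Let $\mathcal D$ be the event that $t_0,\dots,t_n$ are distinct.

On $\mathcal D$, different observations use different entries of the key. By (6), given the tags and classes, the visible signs of an edge are uniform under $Q$ unless all its $w$ tags occur. Hence on $\mathcal D$ the density of $Q$ with respect to $P_\gamma^{\,n+1}$ is $W\,V(y_0)$, where

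$$W=\prod_{I\text{ active},\ 0\notin I}(1+2\gamma\zeta_I),\qquad V(y)=\prod_{I\text{ active},\ 0\in I}(1+2\gamma\zeta_Iy).$$

Put $Z=\pi_-V(-1)-\pi_+V(1)$ and $d_i=1_{\mathcal D}WZ^+$. Under $P_\gamma$, the sign $y_0$ is independent of everything else. Integrating it out in (8), and discarding the complement of $\mathcal D$, yields

$$E[d_i1_{F_i}]\ge\kappa\gamma a/4. \tag{9}$$

Given distinct tags and all the classes, the $\zeta_I$ are independent uniform signs, because they involve disjoint sets of digits. Thus the conditional law of $d_i$ given the classes does not depend on the classes. Given the classes, different stages use independent digits. It follows that $d_1,d_2,\dots$ are independent.

Let $J$ and $J'$ be the numbers of active sets that do and do not contain 0. We have $Z^+=0$ when $J=0$, and always

$$Z^+\le\pi_-|V(-1)-1|+\pi_+|V(1)-1| .$$

Given the pattern, $W$ and $Z$ are independent. The conditional mean of $W$ is 1, that of $W^2$ is $(1+4\gamma^2)^{J'}$, and that of $(Z^+)^2$ is at most $(1+4\gamma^2)^J-1$.

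In the ideal pattern, $J$ and $J'$ are independent binomial variables, with $EJ=a$ and $EJ'\le2am$ by (5). There,

$$E(Z^+)^2\le e^{4\gamma^2a}-1\le8\gamma^2a,\qquad EW^2\le e^{8\gamma^2am}.$$

By the Cauchy–Schwarz inequality, also $EZ^+\le(\Pr\{J\ge1\}\cdot8\gamma^2a)^{1/2}\le\sqrt8\,\gamma a$. Hence

$$Ed_i<3\gamma a, \tag{10}$$

$$Ed_i^2<9\gamma^2a\exp(8\gamma^2am). \tag{11}$$

*E. Infinitely many errors:* Apply Lemma 1 with $Y_i=d_i/(3\gamma a_i)$ and $v_i=a_i^{-1}\exp(8\gamma^2a_im_{n_i})$. By the choice of $a$ and $\gamma$,

$$\frac1{v_i}\ge\frac1m\exp\Big(-8\gamma^2-\frac{32\gamma}\kappa m\delta\Big)\ge\frac{e^{-1/2}}m\exp(-cm\delta/C).$$

So $\sum1/v_i=\infty$ by (4). By (9),

$$\Pr\{\varphi_{n_i}(X_0)\ne1\text{ for infinitely many }i\}\ge\kappa/12 .$$

Fubini's theorem shows that $\{\varphi_n\}$ is not pointwise optimal for $P_\gamma$. ■

## IV. Attainability of the Bound

For $u>0$, let $\Lambda(u)=-\log(1-e^{-u})$. This function is decreasing, and

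$$\Lambda(u)\le\frac{e^{-u}}{1-e^{-u}},\qquad\Lambda(u)\le\log(1+1/u). \tag{12}$$

*Theorem 2:* The pair $(m_n,\delta_n)$ is attainable if, for every $c>0$,

$$\sum_nm_n^{-2}\Lambda(cm_n\delta_n)<\infty. \tag{13}$$

Theorems 1 and 2, together with (12), give the main criterion.

*Corollary 2:* If $\liminf m_n\delta_n>0$, then $(m_n,\delta_n)$ is attainable if and only if

$$\sum_nm_n^{-2}\exp(-cm_n\delta_n)<\infty\qquad\text{for every }c>0 .$$

In particular, $(m_n,1/m_n)$ is attainable if and only if $\sum m_n^{-2}<\infty$.

*Corollary 3:* For regular sequences, the following hold.

1. There is a $\delta_n\downarrow0$ with $(m_n,\delta_n)$ attainable if and only if $m_n/\log n\to\infty$.
2. If $m_n=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$, the pair is attainable if and only if $n^\alpha\delta_n/\log n\to\infty$.
3. If $m_n=\lfloor\sqrt n\rfloor$ and $\delta_n=\omega_nn^{-1/2}\log\log n$, the pair is attainable when $\omega_n\to\infty$, and is not when $\omega_n$ is bounded.
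4. The pair is attainable whenever $\sum m_n^{-2}\log(1/\delta_n)<\infty$. This covers $m_n=\lfloor n^\alpha\rfloor$ and $\delta_n=\exp(-n^\beta)$ with $1/2<\alpha<1$ and $0<\beta<2\alpha-1$.

*Proof:* Condition (13) holds whenever $m_n\delta_n/\log n\to\infty$. This gives sufficiency in 2), and also in 1) with $\delta_n=\sup_{j\ge n}(\log j/m_j)^{1/2}$.

If $m_n\le A\log n$ for infinitely many $n$, then for those $n$ the terms of (3) with indices in $[n/2,n]$ have sum at least $n^{1-o(1)}$. This gives necessity in 1).

If $m_n=\lfloor n^\alpha\rfloor$ and $n^\alpha\delta_n\le A\log n$ for infinitely many $n$, then the terms with indices in $[n,2n]$ have sum at least $n(2n)^{-2\alpha}n^{-2Ac}$. This is unbounded for small $c$, which gives necessity in 2).

Part 3) follows by comparison with $\sum n^{-1}(\log n)^{-A}$, and 4) follows from the second bound in (12). ■

*Remark 2:* Increasing $m_n$ weakens (2). Therefore no price $\delta_n\downarrow0$ is attainable with a bounded surplus of observations, or with none. On the other hand, take $m_n=\lfloor n^{3/4}\rfloor$ and $\delta_n=\exp(-n^{1/3})$. Any bound $(A+o(1))n^{-r}$ on $ER(\psi_n)-R_0$, uniform over a family of distributions, then passes to a pointwise optimal procedure with the same $A>0$ and $r>0$.

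The procedure that proves Theorem 2 repeatedly tests whether to replace a decision $u$ by a decision $v$ on a set $D$. Write

$$g_{uv}(x)=P\{\theta=v\mid X=x\}-P\{\theta=u\mid X=x\}.$$

The replacement lowers the risk by $\Delta=\int_Dg_{uv}\,dP_X$.

*Lemma 3:* Fix $D$, $u\ne v$, $0<\gamma\le1$, and $\varepsilon>0$. Put $p=P_X(D)$ and $\lambda=\gamma/16$. From $s\ge1$ independent observations, form

$$S=\sum_j1_D(X_j)\big(\gamma+1_{\{\theta_j=u\}}-1_{\{\theta_j=v\}}\big).$$

Say that $D$ is *retained* if $\lambda S\ge A$, where $A=\log(e^{\lambda s\varepsilon}-1)$, and *released* otherwise. Then

$$-\Delta\Pr\{D\text{ is released}\}\le\varepsilon. \tag{14}$$

Moreover, if $\Delta\ge3\gamma p/2$, then

$$p\Pr\{D\text{ is retained}\}\le\frac{64}{\gamma^2s}\Lambda(\lambda s\varepsilon). \tag{15}$$

*Proof:* For $z\ge0$ and any real $B$,

$$z\min\{1,e^{B-z}\}\le\log(1+e^B). \tag{16}$$

This is clear for $z\le B$. Otherwise put $\eta=e^{B-z}<1$, and use concavity to get $\log(1+\eta e^z)\ge\log(1-\eta+\eta e^z)\ge\eta z$.

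A summand of $S$ has mean $\gamma p-\Delta$, absolute value at most 2, and second moment at most $4p$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$Ee^{\pm\lambda S}\le\exp\{\pm\lambda s(\gamma p-\Delta)+4\lambda^2sp\}.$$

Inequality (14) is trivial for $\Delta\ge0$. If $\Delta<0$, the probability of release is at most $\min\{1,e^{A-\lambda s|\Delta|}\}$. By (16), the left side of (14) is then at most $\log(1+e^A)/(\lambda s)=\varepsilon$.

If $\Delta\ge3\gamma p/2$, the probability of retention is at most $\min\{1,e^{-A-\lambda\gamma sp/4}\}$. Now (15) follows from (16), because $\log(1+e^{-A})=\Lambda(\lambda s\varepsilon)$. ■

*Proof of Theorem 2:* Let $\{\psi_n\}$ be given, and let $\{\beta_n\}$ be pointwise optimal for every distribution. We move decisions of the first procedure toward those of the second. A set that has once been retained is exempted from further tests, so the retained sets are disjoint. This is the greedy selection familiar from covering lemmas; see, for example, [13].

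*A. Construction:* Define new stages as follows. Take $n_1$ large, and put $\ell_i=\lfloor m_{n_i}/2\rfloor$ and $n_{i+1}=n_i+\ell_i$.

List all quadruples $(u,v,\gamma,B)$ in which $u\ne v$ are classes, $\gamma\in\{1,1/2,1/4,\dots\}$, and $B$ is a finite union of half-open dyadic cubes. Let each occur infinitely often in the list. Call the $f$th entry *filter $f$*, denote its third component by $\gamma_f$, and set

$$s_{if}=\lfloor2^{-f}\ell_i\rfloor,\qquad\varepsilon_{if}=2^{-f}\delta_{n_{i+2}} .$$

Since $n_{i+3}\le2n_i$, for $n_{i+2}\le n<n_{i+3}$ we have $\delta_n\le\delta_{n_{i+2}}$ and $m_n\le3C\ell_i$. There are at least $\ell_i$ such $n$. Hence (13) implies

$$\sum_i\ell_i^{-1}\Lambda(c\ell_i\delta_{n_{i+2}})<\infty\qquad\text{for every }c>0 .$$

We can therefore choose $i_f$, independently of $P$, so that $s_{if}\ge1$ for $i\ge i_f$ and

$$\sum_{i\ge i_f}\frac{64}{\gamma_f^2s_{if}}\Lambda\Big(\frac{\gamma_fs_{if}\varepsilon_{if}}{16}\Big)\le2^{-f}. \tag{17}$$

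Filter $f$ takes part in all stages $i\ge i_f$. Only finitely many filters take part in any one stage. Each filter keeps a set $U_f$, which is initially empty.

At stage $i$, give the participating filters disjoint portions, of sizes $s_{if}$, of the observations numbered $n_i+1,\dots,n_{i+1}$. Start with $h=\psi_{n_i}$, and let the filters act in increasing order of $f$. Filter $f=(u,v,\gamma,B)$ forms

$$D=\{x\in B:\ h(x)=u,\ \beta_{n_i}(x)=v\}\setminus U_f$$

and applies the test of Lemma 3 to its portion, with $\varepsilon=\varepsilon_{if}$. If $D$ is retained, it is added to $U_f$. If $D$ is released, $h$ is changed to $v$ on $D$.

Let $h_i$ be the final function. Put $\varphi_n=h_i$ for $n_{i+1}\le n<n_{i+2}$, and $\varphi_n=\psi_n$ for $n<n_2$. Each set $D$ is determined by observations outside the portion used to test it, so Lemma 3 applies conditionally on those observations.

*B. Risk:* By (14), filter $f$ raises the expected risk at stage $i$ by at most $\varepsilon_{if}$. Thus

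$$ER(h_i)\le ER(\psi_{n_i})+\delta_{n_{i+2}} .$$

For $n_{i+1}\le n<n_{i+2}$, we have $0\le n-n_i\le\ell_i+\ell_{i+1}\le m_n$ and $\delta_{n_{i+2}}\le\delta_n$. This proves (2).

*C. Pointwise optimality:* Fix $P$, $u\ne v$, and $\gamma$, and let $G=\{x:g_{uv}(x)\ge2\gamma\}$. Consider a filter $f=(u,v,\gamma,B)$, and let $U_f^\infty$ be the union of all the sets it retains.

Every tested set satisfies $\Delta\ge2\gamma p-3P_X(D\setminus G)$. So either $\Delta\ge3\gamma p/2$, or $p\le(6/\gamma)P_X(D\setminus G)$. By (15) and (17), the retained sets of the first kind have expected total measure at most $2^{-f}$. Those of the second kind are disjoint subsets of $B$. Therefore

$$EP_X(U_f^\infty)\le2^{-f}+(6/\gamma)P_X(B\setminus G). \tag{18}$$

Let $O$ be the random set of those $x\in G$ for which $h_i(x)=u$ and $\beta_{n_i}(x)=v$ for infinitely many $i$. Within a stage, the value at $x$ can only be changed to $\beta_{n_i}(x)$, and it then stays there. So at each of these stages the value at $x$ is $u$ throughout. If $x\in B$ and $i\ge i_f$, then either $x$ already lies in $U_f$, or it lies in the set that filter $f$ retains.

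Hence $O\subset(G\setminus B)\cup U_f^\infty$. By (18),

$$EP_X(O)\le2^{-f}+(6/\gamma)P_X(B\triangle G).$$

We may choose $B$ to make the last term arbitrarily small, and then choose $f$ arbitrarily large. Thus $EP_X(O)=0$.

Finally, suppose that $\beta_{n_i}(x)\in A_x$ for all large $i$, while $h_i(x)\notin A_x$ infinitely often. Then some pair $u\notin A_x$, $v\in A_x$ occurs infinitely often as $(h_i(x),\beta_{n_i}(x))$. Since $g_{uv}(x)>0$, the point $x$ belongs to one of the countably many sets $O$ considered above. By Fubini's theorem, $\{\varphi_n\}$ is pointwise optimal for $P$. ■

## V. A Proportional Surplus of Observations

When $m_n$ is of order $n$, Theorem 1 imposes no restriction, and Theorem 2 allows almost exponentially small prices. The next result shows that Theorem 2 is exact here as well.

*Theorem 3:* If $\sum n^{-2}\log(1/\delta_n)=\infty$, then $(m_n,\delta_n)$ is not attainable.

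*Corollary 4:* If $\liminf m_n/n>0$, then $(m_n,\delta_n)$ is attainable if and only if $\sum n^{-2}\log(1/\delta_n)<\infty$.

*Remark 3:* Unlike the competitor of Theorem 1, the one used below ignores the data and is not asymptotically optimal.

*Proof of Theorem 3:* Let $n_i=2^i$ and $l_i=\log(1/\delta_{n_i})$. By monotonicity, $\sum l_i/n_i=\infty$. Keep only the indices with $l_i\ge\sqrt{n_i}$; the sum over them still diverges. Choose powers of $1/2$ satisfying

$$\frac{\min\{l_i,n_i\}}{8n_i}<a_i\le\frac{\min\{l_i,n_i\}}{4n_i}.$$

Then $\sum a_i=\infty$.

Let $B_i$ be the set on which a block of $\log_2(1/a_i)$ binary digits of the first coordinate vanishes. Take the blocks disjoint, so that the $B_i$ are independent under the uniform distribution. For $3n_i/4\le j\le n_i$, let $\psi_j$ equal 2 on $B_i$ and 1 elsewhere. For all other $j$, let $\psi_j=1$.

Let $P^{(i)}$ be obtained from $P_{1/2}$ by exchanging the two class probabilities on $B_i$. Throughout its window, $\psi_j$ is an optimal decision function for $P^{(i)}$.

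Let $\alpha_i$ and $\alpha_i'$ be the conditional probabilities that $\varphi_{n_i}(X_0)=1$, given $X_0\in B_i$, under $P_{1/2}$ and $P^{(i)}$, respectively. If (2) holds for $P^{(i)}$, then $a_i\alpha_i'/2\le e^{-l_i}$.

Under $P^{(i)}$, the likelihood ratio $dP_{1/2}/dP^{(i)}$ has second moment $1+4a_i/3$. The Cauchy–Schwarz inequality therefore gives, for large $i$,

$$\alpha_i^2\le\alpha_i'(1+4a_i/3)^{n_i}\le\frac2{a_i}e^{-l_i+2n_ia_i}\le16\sqrt{n_i}\,e^{-l_i/2}<\frac14 .$$

Apply Lemma 1 under $P_{1/2}$, with $Y_i=1_{B_i}(X_0)/a_i$, $v_i=1/a_i$, and $F_i=\{\varphi_{n_i}(X_0)\ne1\}$. Infinitely many $F_i$ occur with probability at least $1/2$. Hence $\{\varphi_n\}$ is not pointwise optimal for $P_{1/2}$. ■

## VI. Conclusion

The almost sure convergence of decisions established in [1] can be conferred on any procedure, but the risk must pay for it. For regular sequences, the attainable prices have been characterized exactly when $m_n\delta_n$ is bounded away from zero, and also when $m_n$ is of order $n$. The behavior changes at the convergence of $\sum m_n^{-2}$, that is, at a surplus of about $\sqrt n$ observations.

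The results have three limitations. The lower bounds are worst-case statements: the competitor is specially constructed, and the unfavorable distribution depends on $n$. Theorem 2 compares with the largest expected risk in a window, so it bounds the loss against $\psi_{n-m_n}$ alone only when that term is the largest. Finally, when $\sum m_n^{-2}<\infty$ and $m_n=o(n)$, a gap remains between Theorems 2 and 3 for prices far below $1/m_n$.
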